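\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{defi}{\sc Definition}
\newtheorem{theo}{\sc Theorem}
\newtheorem{lemm}{\sc Lemma}
\newtheorem{coro}{\sc Corollary}
\newtheorem{rema}{\sc Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\FFR}{\mathrm{FFR}}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1.}\ }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\bf\large Tolerance-Based Fairness Auditing of Overlapping Groups:\\
Exact Certification and False Flagging Rate Control}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract }
A fairness audit typically asks which of many overlapping subpopulations have a disparity above a given tolerance. Tang, Xie and Zhu (2026) answer this question by constrained empirical likelihood and the Benjamini--Hochberg procedure. Their guarantee is asymptotic and requires a bounded number of disjoint groups and a known reference value. We prove that, with Gaffke's $p$-values, the Benjamini--Hochberg procedure controls the false flagging rate at every sample size, for any number of groups and any pattern of overlap, when the reference and a lower bound on the metric are known. No correction for dependence is needed and no local power is lost. We then show that the original empirical likelihood procedure is itself asymptotically valid under arbitrary overlap. For bounded metrics, the logarithm of the number of groups need only be of smaller order than the group size, and this order is sharp. A profile version allows the reference to be estimated from a comparison group. The main tool represents a product of centered two-point laws exactly as a mixture of laws on chains.

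\section{Introduction}

Prediction rules used in lending, hiring and criminal justice are now routinely audited for unequal performance across demographic groups. Small disparities are often acceptable, so the auditor fixes a tolerance $\epsilon_0$ and tests, for each group $G$ with disparity $\epsilon_G$,
\begin{equation}\label{test}
H_0(G):\epsilon_G\le\epsilon_0\quad\text{versus}\quad H_1(G):\epsilon_G>\epsilon_0 .
\end{equation}
The groups are seldom disjoint. An audit of men, of defendants under 25, and of men under 25 uses some records three times. Intersecting a few attributes produces many groups, some of them small.

Tang, Xie and Zhu (2026), hereafter TXZ, study \eqref{test} with $\epsilon_G$ restricted to $[0,\infty)$, building on Tang, Xie, Zeng and Zhu (2026). For violation certification they show that a constrained empirical likelihood (CEL) test has pointwise asymptotic level $\alpha$ (their Theorems 1--2). They also show that the procedure of Benjamini and Hochberg (1995), hereafter BH, then controls the false flagging rate (FFR) asymptotically (their Theorem 3). That theorem assumes a known reference and disjoint groups with probabilities bounded away from zero, so the number of groups is bounded. Their two split-sample screening tests, SEL and ASEL, carry no FFR guarantee. Cherian and Cand\`es (2024, Section 4) obtain asymptotic FFR control with a known reference when the groups are disjoint or the metric is binary.

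For a single group, exact tests have recently become available. Vlassis and Thomas (2026) proved the conjecture of Gaffke (2005) that a certain Dirichlet tail probability is a $p$-value for a nonnegative mean, and Ming et al.\ (2026) established its efficiency. Zhu and Duchi (2026) gave another exact and locally efficient test. These results say nothing about the dependence between overlapping groups, and dependence can invalidate BH even for Gaussian statistics (Hochberg and Rom, 1995; Dobriban, 2026). With $K$ groups, the general remedy of Benjamini and Yekutieli (2001) divides the level by $1+1/2+\dots+1/K$. The calibration of Fithian and Lei (2022) avoids much of this loss but needs a model for the dependence.

We show that overlap requires no correction. There are three contributions. First, BH applied to Gaffke's $p$-values controls the FFR in finite samples for every finite family of groups. This replaces the asymptotic certification guarantees of TXZ by one exact inequality, with the same local power. It also gives a screening rule that is locally more powerful than SEL and ASEL at the same boundary error. Second, the unmodified CEL--BH procedure is asymptotically valid for arbitrary overlap and for almost exponentially many groups, with an explicit error bound. Third, a profile CEL statistic retains asymptotic FFR control when the reference is estimated from a comparison group in the same sample.

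Section~\ref{sec-prelim} fixes the setting. Section~\ref{sec-main} states the results, and Section~\ref{sec-concl} discusses their limits. The proofs are in Appendix~\ref{app}.

{\bf Notation.} We write $\bar\Phi=1-\Phi$ for the standard normal tail and define $z_t$ by $\bar\Phi(z_t)=t$. For a function $w$ of one observation, $\mathbf w=(w(O_1),\dots,w(O_n))$, and $w^{+},w^-$ are its positive and negative parts. Vectors are ordered coordinatewise, and a chain is a totally ordered set. The variables $E,E',E_0,E_1,\dots$ are independent standard exponentials, independent of the data. Unless stated otherwise, $C$ is a universal constant that may change from line to line.

\section{Preliminaries}\label{sec-prelim}

The audit data $O_i=(X_i,Y_i)$, $1\le i\le n$, are independent with common law $P$. A prediction rule $h$ is assessed by an integrable metric $M=M(h(X),Y)$ against a reference $\theta_P$. The auditor fixes in advance a family $\G$ of $K$ measurable sets of positive probability. We assume nothing about how these sets intersect.

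\begin{defi}
The disparity of $G$ is $\epsilon_G=\E[M\mid G]-\theta_P$ (Cherian and Cand\`es, 2024). Let $\G_0=\{G\in\G:\epsilon_G\le\epsilon_0\}$ and $\pi_0=|\G_0|/K$. A procedure that flags the groups in $\mathcal R\subseteq\G$ has
\[
\FFR=\E\,\frac{|\mathcal R\cap\G_0|}{\max(|\mathcal R|,1)} .
\]
\end{defi}

The null hypothesis constrains only the average over $G$, so a null group may contain violating subgroups. We put
\[
\xi=M-\theta_P-\epsilon_0,\qquad g_G=\xi\one_G,\qquad \sigma_G^2=P(G)\Var(M\mid G).
\]
Then $G\in\G_0$ if and only if $\E g_G\le0$, and $\E g_G^2\ge\sigma_G^2$.

Given $p$-values $(p_G)$, let $R$ be the largest $r\ge0$ such that at least $r$ of them are at most $\alpha r/K$. BH at level $\alpha$ flags the $R$ groups with $p_G\le\tau$, where $\tau=\alpha\max(R,1)/K$. The threshold $\tau$ lies in $[\alpha/K,\alpha]$ and is nonincreasing in each $p$-value. Moreover,
\begin{equation}\label{ffr}
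\FFR=\frac{\alpha}{K}\sum_{G\in\G_0}\E\,\frac{\one\{p_G\le\tau\}}{\tau}.
\end{equation}

We use two $p$-values. For $x\in\mathbb R^n$, define
\[
T(x)=2\sup\Big\{\sum_i\log(1+\lambda x_i):\ \lambda\ge0,\ \min_i(1+\lambda x_i)>0\Big\}\in[0,\infty].
\]
This function is nondecreasing in each coordinate, and it is positive exactly when $\sum_i x_i>0$. The CEL statistic of TXZ, written in the dual form of empirical likelihood (Owen, 1988), is $T(\mathbf g_G)$. Its $p$-value is
\[
p^{c}_G=\wp(T(\mathbf g_G)),\qquad\text{where }\wp(t)=\bar\Phi(\sqrt t)\text{ for }t>0\text{ and }\wp(0)=1 .
\]
For $b>0$ and a vector $x$ of any length, Gaffke's function is
\[
Q_b(x)=\PP\Big(\sum_i x_iE_i\le bE_0\Big),\qquad\text{and we set}\quad p^{e}_G=Q_b(\mathbf g_G).
\]
The function $Q_b$ is nonincreasing in each coordinate, ignores zero coordinates, and equals one when $x\le0$. We call BH applied to $(p^e_G)$ the \emph{exact procedure}, and BH applied to $(p^c_G)$ \emph{CEL--BH}. Two conditions will be used.

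\begin{itemize}
\item[(C1)] The reference $\theta_P$ is known.
\item[(C2)] $\xi\ge-b$ for a known $b>0$, and this $b$ is used in $p^e_G$.
\end{itemize}

\begin{rema}
If $M\ge0$ and $c=\theta_P+\epsilon_0>0$, then (C2) holds with $b=c$. If in addition $M$ is binary and $c<1$, then $p^e_G$ is the usual binomial tail probability. Some restriction on the lower tail is necessary for any nontrivial finite-sample test of a mean (Bahadur and Savage, 1956).
\end{rema}

\section{Tolerance-based auditing of overlapping groups}\label{sec-main}

Sections~\ref{sec-exact}--\ref{sec-ref} concern violation certification, and Section~\ref{sec-screen} concerns screening.

\subsection{Violation certification in finite samples}\label{sec-exact}

Our main result is the following.

\begin{theo}[Exact false flagging rate control]\label{th-exact}
Assume (C1)--(C2). For every $n\ge1$, every finite family $\G$ and every $\alpha\in(0,1)$, the exact procedure satisfies
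\[
\FFR\le\pi_0\alpha .
\]
\end{theo}

The theorem places no condition on variances, group sizes or $K$. The case $K=1$ follows from Vlassis and Thomas (2026). For $K>1$, the threshold in \eqref{ffr} depends on the records that determine $p^e_G$, so validity at each fixed level is not enough. We prove validity at random levels, a property that Blanchard and Roquain (2008) call dependency control.

Call a statistic $\tau(O_1,\dots,O_n)$ \emph{$w$-increasing} if it never decreases when an observation $o$ with $w(o)<0$ is replaced by an observation $o'$ with $w(o')>0$.

\begin{theo}\label{th-random}
Let $w\ge-b$ be measurable with $\E w(O_1)\le0$. For every positive $w$-increasing statistic $\tau$,
\[
\E\,\frac{\one\{Q_b(\mathbf w)\le\tau\}}{\tau}\le1 .
\]
\end{theo}

To see why this applies to an audit, replace a record of $G$ that has $\xi<0$ by one that has $\xi>0$. The two records may belong to quite different groups besides $G$. Even so, each group can only lose a negative value or gain a positive one. No $p$-value increases, and hence the BH threshold is $g_G$-increasing.

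\begin{rema}
This argument uses only the pointwise relation $g_Gg_{G'}\ge0$. Theorem~\ref{th-exact} therefore holds for any hypotheses $\E g_G\le0$ whose estimating functions satisfy this relation and have known lower bounds. Examples are fractional group membership, and group-specific tolerances with a binary metric. If $M$ is bounded above, replacing $\xi$ by $-\xi$ covers the interchanged hypotheses $H_0(G):\epsilon_G\ge\epsilon_0$.
\end{rema}

The next corollary records that exactness costs no local power. Such Gaussian efficiency of $Q_b$ is known for bounded data (Ming et al., 2026).

\begin{coro}\label{co-power}
Let $P$ depend on $n$ and satisfy (C1)--(C2) with $b$ fixed. Suppose that $\sigma_G$ is bounded away from zero, that $\E|g_G|^{2+\delta}$ is bounded for some $\delta>0$, and that
$\sqrt n\,P(G)(\epsilon_G-\epsilon_0)/\sigma_G\to\Delta\in[-\infty,\infty]$.
Then $\PP(p^e_G\le\alpha)\to\Phi(\Delta-z_\alpha)$.
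\end{coro}

These are the limits that TXZ obtain for CEL in the interior of the null, at its boundary, and under local and fixed violations.

\subsection{Certification by constrained empirical likelihood}\label{sec-cel}

The CEL statistic has the same monotonicity, so Theorem~\ref{th-random} also controls the original procedure. Condition (C2) is not needed here.

\begin{theo}\label{th-cel}
Assume (C1). Let $\alpha\in(0,1/2)$ and $L=\log(K/\alpha)$. For any $b>0$, put $v=n\min_{G\in\G_0}\E[g_G^2\one\{|\xi|\le b\}]$. If $v\ge72b^2L$, then CEL--BH satisfies
\[
\FFR\le\pi_0\alpha\Big(1+Cb\sqrt{L/v}\Big)+\frac nb\,\E\big[|\xi|\one\{|\xi|>b\}\big].
\]
\end{theo}

The bound does not involve the overlaps. It leads to the following growth conditions, in which $\G$ may depend on $n$.

\begin{coro}\label{co-cel}
Assume (C1), fix $\alpha\in(0,1/2)$, and let $\sigma^2=\min_{G\in\G}\sigma_G^2$.
\begin{enumerate}
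\item[(i)] Suppose that $P$ is fixed, $\E|M|^s<\infty$ for some $s\ge2$, $\sigma$ is bounded away from zero, and $\log K=O(n^{1-2/s})$. Then CEL--BH has $\FFR\le\pi_0\alpha+o(1)$.
\item[(ii)] Let $P$ depend on $n$, with $|\xi|\le b$ for a fixed $b$ and $\log(2K)=o(n\sigma^2)$. Then CEL--BH has $\FFR\le\pi_0\alpha+o(1)$. Also, for each fixed $\alpha'<\alpha$, with probability tending to one the exact procedure at level $\alpha$ flags every group that CEL--BH flags at level $\alpha'$.
\item[(iii)] In (ii), $o(n\sigma^2)$ cannot be replaced by $O(n\sigma^2)$. There is an example with a binary metric and $\log K\sim4n\sigma^2$ in which the FFR of CEL--BH tends to one.
\end{enumerate}
\end{coro}

Part (i) with $s=2$ removes the disjointness assumption from Theorem 3 of TXZ. In part (ii), $n\sigma^2$ has the order of the smallest expected group size when the conditional variances are bounded below. By comparison, normally calibrated $t$ statistics can lose control of the false discovery rate once $\log K$ reaches the cube root of the sample size, even under independence (Liu and Shao, 2014).

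\subsection{Certification against an estimated reference}\label{sec-ref}

Suppose now that $\theta_P=\E[M\mid H]$ is the unknown mean of a comparison group $H$. An example is the analysis in TXZ of African-American subgroups against Caucasian defendants. Their plug-in theory requires an estimation error of order $o_P(n^{-1/2})$, which the sample mean of $H$ does not achieve. We profile the reference out instead. Let $g_{G,t}=(M-t-\epsilon_0)\one_G$ and $u_t=(t-M)\one_H$, and define
\begin{equation}\label{profile}
T^{p}_G=\inf_{t\in\mathbb R}\{T(\mathbf g_{G,t})+T(\mathbf u_t)\}.
\end{equation}

\begin{theo}\label{th-ref}
Fix $\alpha\in(0,1/2)$ and $\sigma_0>0$, and let $P$, $\G$ and $H$ depend on $n$. Suppose that $M$ and $\epsilon_0$ lie in $[0,1]$, that $H$ is disjoint from every $G\in\G$, and that $\Var(M\mid A)\ge\sigma_0^2$ for all $A\in\G\cup\{H\}$. Let $n_*=n\min_{A\in\G\cup\{H\}}P(A)$. If $\log(2K)=o(n_*^{1/3})$, then BH applied to $(\wp(T^p_G))_{G\in\G}$ has $\FFR\le\pi_0\alpha+o(1)$.
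\end{theo}

The audited groups may again overlap arbitrarily, and $H$ may be smaller than any of them.

\subsection{Sensitivity-oriented screening}\label{sec-screen}

Screening accepts more false alerts at the tolerance boundary in return for power. Let $Z\sim N(0,1)$. By Theorems 5--6 and Corollary 2 of TXZ, the limiting rejection probability of SEL or ASEL at drift $\Delta\in[0,\infty)$ is $\E\chi(Z+\Delta)$ for a function $\chi$ with tuning levels $\alpha_1,\alpha_2\in(0,1)$. For $y\le z_{\alpha_2}$, both tests have $\chi(y)=\alpha_1$. For $y>z_{\alpha_2}$, SEL has $\chi(y)=\PP(Z^2+y^2>z_{\alpha_1/2}^2)$ and ASEL has $\chi(y)=1$. Their boundary error is thus $\alpha_*=\E\chi(Z)$, and their limiting error at fixed interior null points is $\alpha_1$.

\begin{coro}\label{co-screen}
Under the conditions of Corollary~\ref{co-power}, issue an alert when $p^e_G\le\alpha_*$. The false alert probability is at most $\alpha_*$ for every $n$, and it tends to zero at fixed interior null points. For every $\Delta\in(0,\infty)$ the limiting power is
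\[
\Phi(\Delta-z_{\alpha_*})>\E\chi(Z+\Delta).
\]
For any finite family of groups, the exact procedure at level $\alpha_*$ has $\FFR\le\pi_0\alpha_*$.
\end{coro}

The power comparison is an instance of the Neyman--Pearson lemma. With the values $\alpha_1=0.05$ and $\alpha_2=0.08$ used by TXZ, ASEL has $\alpha_*=0.126$, and its power at $\Delta=2$ is $0.74$, against $0.80$ for the rule above. The FFR guarantee matters more: TXZ report an empirical FFR as high as $0.90$ when ASEL is combined with BH at level $0.05$.

\section{Conclusion}\label{sec-concl}

When all groups are compared with one known threshold, overlap does not inflate the FFR of BH. This holds exactly for Gaffke's $p$-values, and asymptotically for the CEL $p$-values over a range of $K$ whose order is sharp for bounded metrics.

Two limitations remain. First, our guarantee for an estimated reference is asymptotic, and we do not claim that its exponent $1/3$ is optimal. Second, we do not cover an estimated reference that overlaps the audited groups, such as the overall sample mean. The statistics can then be negatively correlated, and BH may need an adjustment.

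\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. {\it Ann. Math. Statist.} 27, 1115--1122.
\item Belomestny, D., M\'enard, P., Naumov, A., Tiapkin, D. and Valko, M. (2023). Sharp deviations bounds for Dirichlet weighted sums with application to analysis of Bayesian algorithms. arXiv:2304.03056.
\item Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. {\it J. R. Statist. Soc. B} 57, 289--300.
\item Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. {\it Ann. Statist.} 29, 1165--1188.
\item Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. {\it Electron. J. Stat.} 2, 963--992.
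\item Cherian, J. J. and Cand\`es, E. J. (2024). Statistical inference for fairness auditing. {\it J. Mach. Learn. Res.} 25(149), 1--49.
\item Dobriban, E. (2026). The Benjamini--Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.
\item Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. {\it Ann. Statist.} 50, 3091--3118.
\item Gaffke, N. (2005). Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. {\it Math. Methods Statist.} 14, 451--467.
\item Hochberg, Y. and Rom, D. (1995). Extensions of multiple testing procedures based on Simes' test. {\it J. Statist. Plann. Inference} 48, 141--152.
\item Liu, W. and Shao, Q.-M. (2014). Phase transition and regularized bootstrap in large-scale $t$-tests with false discovery rate control. {\it Ann. Statist.} 42, 2003--2025.
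\item Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.
\item Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. {\it Biometrika} 75, 237--249.
\item Tang, J., Xie, C., Zeng, X. and Zhu, L. (2026). Empirical likelihood-based fairness auditing: distribution-free certification and flagging. arXiv:2601.20269.
\item Tang, J., Xie, C. and Zhu, L. (2026). Tolerance-based fairness auditing: violation certification and sensitivity screening. arXiv:2610.01005.
\item Vlassis, N. and Thomas, P. S. (2026). An exact distribution-free test for means of nonnegative random variables. arXiv:2607.08415.
\item Zhu, Y. and Duchi, J. C. (2026). Finite-sample nonparametric mean tests: leave-one-out duality and asymptotic optimality. arXiv:2609.05360.
\end{list}}

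\appendix
\section{Technical proofs}\label{app}

We use the Berry--Esseen, Chernoff, Hoeffding and Bernstein inequalities. We also use the facts that convolution preserves log-concavity and that the likelihood ratio order implies the stochastic order.

\subsection{Related lemmas}

Write $f_Y$ for the continuous density of $Y$.

\begin{lemm}\label{le-exp}
Let $Y$ be independent of $(E,E')$.
\begin{enumerate}
\item[(a)] For $s,t>0$,
\[
\PP(Y+sE\ge0)-\PP(Y-tE'\ge0)=(s+t)f_{Y+sE-tE'}(0).
\]
The identity also holds for $t=0$ if $Y$ has a density.
\item[(b)] If $Y$ has a positive log-concave density on $\mathbb R$ and $d>0$, then
$\psi(s)=f_{Y+sE-dE'}(0)/f_{Y+sE}(0)$ is nondecreasing in $s\in\mathbb R$.
\end{enumerate}
\end{lemm}

\pf{Proof} (a) Given $Y=y$, both sides equal $e^{y/s}$ if $y<0$ and $e^{-y/t}$ if $y\ge0$. When $t=0$, the second value is replaced by $0$ for $y>0$.

(b) We have $\psi(s)=\int r\,d\mu_s$, where $r(y)=\E f_Y(dE'-y)/f_Y(-y)$ and $\mu_s$ is the probability measure proportional to $f_Y(-y)\PP(sE\in dy)$. Log-concavity makes $r$ nondecreasing. Let $s<s'$. If $ss'>0$, then $d\mu_{s'}/d\mu_s$ is proportional to $\exp\{y(s'-s)/(ss')\}$, which increases in $y$. Otherwise $\mu_s$ is carried by $(-\infty,0]$ and $\mu_{s'}$ by $[0,\infty)$. In both cases $\mu_{s'}$ is stochastically larger than $\mu_s$. \done

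Fix $b\ge\gamma_1\ge\dots\ge\gamma_k>0$ and $\beta_1,\dots,\beta_k>0$. Let $\pi_i$ be the mean-zero law on $\{-\gamma_i,\beta_i\}$, and let $\Omega_k=\prod_{i\le k}\{-\gamma_i,\beta_i\}$. Call a probability measure $\nu$ on $\Omega_k$ \emph{calibrated} if its support is a chain and
\[
\nu\{y:y\ge x\}\le Q_b(x)\qquad\text{for all }x\in\Omega_k .
\]
Since $Q_b$ is nonincreasing, it suffices to check this on a chain containing the support. If a chain $D$ contains the least point of $\Omega_k$, then the equations $\nu_D\{y:y\ge x\}=Q_b(x)$, $x\in D$, define a calibrated law $\nu_D$ on $D$. The following fact is immediate from the definition.

\begin{itemize}
\item[$(*)$] If $U$ has a calibrated law, $U'\le U$, and $U'$ takes its values in a chain, then $U'$ has a calibrated law.
\end{itemize}

\begin{lemm}[Exact chain decomposition]\label{le-chain}
The product $\pi_1\otimes\dots\otimes\pi_k$ is a finite mixture of calibrated laws.
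\end{lemm}

The reduction to two-point laws, the measures $\nu_D$, and the insertion of sorted coordinates through a likelihood ratio comparison come from Vlassis and Thomas (2026). They use chain measures to bound expectations of increasing functions. The function $\one\{Q_b\le\tau\}/\tau$ is not increasing, so we need an equality of measures. The new steps are the reduction in Step 1, the weights \eqref{weights}, and the transport in Step 3.

\pf{Proof} For $k=1$, we have $\pi_1\{\beta_1\}=\gamma_1/(\gamma_1+\beta_1)\le b/(b+\beta_1)=Q_b(\beta_1)$, so $\pi_1$ is calibrated. Let $k=m+1\ge2$, and put $c=\gamma_k$, $d=\beta_k$ and $p=\pi_k\{d\}=c/(c+d)$. By induction it suffices to decompose $\nu\otimes\pi_k$ for a calibrated law $\nu$ on $\Omega_m$. Extend the support of $\nu$ to a maximal chain $D=\{x^0<\dots<x^m\}$ of $\Omega_m$, and set
\[
F_j=Q_b(x^j),\quad A_j=Q_b(x^j,-c),\quad B_j=Q_b(x^j,d),\quad F_{m+1}=B_{m+1}=0 .
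\]

{\it Step 1: reduction to $\nu=\nu_D$.} The tails $t_j=\nu\{y:y\ge x^j\}$ lie in the polytope
\[
1=t_0\ge t_1\ge\dots\ge t_{m+1}=0,\qquad t_j\le F_j .
\]
By convexity we may assume that $(t_j)$ is a vertex. Then $t_j>t_{j+1}$ implies $t_j=F_j$. Indeed, if $t_{j+1}<t_j<F_j$, all coordinates equal to $t_j$ could be moved together slightly in either direction, because $F_i\ge F_j$ for $i\le j$.

It follows that $\nu$ is the image of $\nu_D$ under the map $\rho:D\to D$ that rounds down to the set $\{x^0\}\cup\{x^j:t_j>t_{j+1}\}$. On $D\times\{-c,d\}$, the map $(x,y)\mapsto(\rho(x),y)$ preserves order and sends each point to a point below or equal to it. By $(*)$ it maps calibrated laws to calibrated laws. It therefore suffices to decompose $\nu_D\otimes\pi_k$.

{\it Step 2: the weights.} Define
\begin{equation}\label{weights}
\Lambda_j=p\,\frac{F_j-F_{j+1}}{B_j-B_{j+1}},\qquad 0\le j\le m .
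\end{equation}
We claim that these numbers are positive, that $\Lambda_m\le1$, and that
\begin{equation}\label{interlace}
\Lambda_{j-1}\le\frac{A_j-F_j}{A_j-B_j}\le\Lambda_j,\qquad1\le j\le m .
\end{equation}
Let $Z_j=bE_0-\sum_{i\le m}x^j_iE_i$, so that
\[
F_j=\PP(Z_j\ge0),\quad A_j=\PP(Z_j+cE\ge0),\quad B_j=\PP(Z_j-dE'\ge0).
\]
For $j\ge1$, the sum $Z_j$ has coefficients of both signs, so its density is positive and log-concave on $\mathbb R$. Let $\psi_j$ be the function in Lemma~\ref{le-exp}(b) for $Y=Z_j$. By Lemma~\ref{le-exp}(a), the middle term in \eqref{interlace} equals $p/\psi_j(c)$.

Suppose that the step from $x^{j-1}$ to $x^j$ changes coordinate $i$. Then $Z_j+\gamma_iE$ and $Z_{j-1}-\beta_iE$ have the same law. If $W$ has this law and is independent of $E'$, Lemma~\ref{le-exp}(a) gives
\[
F_{j-1}-F_j=(\gamma_i+\beta_i)f_W(0)>0,\qquad
B_{j-1}-B_j=(\gamma_i+\beta_i)f_{W-dE'}(0)>0 .
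\]
Hence $\Lambda_{j-1}=p/\psi_j(\gamma_i)$, and also $\Lambda_{j-1}=p/\psi_{j-1}(-\beta_i)$ when $j\ge2$. At the top of the chain, integrating out $E_0$ gives
\[
F_m=\prod_{i\le m}\frac b{b+\beta_i}=bf_{Z_m}(0),\qquad
B_m=\frac{b}{b+d}F_m=bf_{Z_m-dE'}(0).
\]
Thus $\Lambda_m=p/\psi_m(0)=p(1+d/b)$, which is at most one because $c\le b$.

For each $1\le j\le m$ we have now written $\Lambda_{j-1}=p/\psi_j(s)$ with $s\ge c$, and $\Lambda_j=p/\psi_j(s')$ with $s'\le0$. Lemma~\ref{le-exp}(b) yields \eqref{interlace}.

{\it Step 3: the mixture.} For $0\le l\le m+1$, consider the chain
\[
D_l=\{(x^j,-c):0\le j\le\min(l,m)\}\cup\{(x^j,d):l\le j\le m\}.
\]
Put $\Lambda_{-1}=0$, $\Lambda_{m+1}=1$ and $\mu=\sum_{l=0}^{m+1}(\Lambda_l-\Lambda_{l-1})\nu_{D_l}$. By Step 2 this is a mixture. On the upper row $D\times\{d\}$,
\[
\mu\{(x^j,d)\}=\Lambda_j(B_j-B_{j+1})=p(F_j-F_{j+1}),
\]
so $\mu$ agrees there with $\nu_D\otimes\pi_k$.

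Let $S_j=\{x^j,\dots,x^m\}\times\{-c,d\}$. Then $\nu_{D_l}(S_j)$ equals $B_j$ for $l<j$ and $A_j$ for $l\ge j$. By \eqref{interlace}, for $j\ge1$,
\[
\mu(S_j)=A_j-\Lambda_{j-1}(A_j-B_j)\ge F_j=(\nu_D\otimes\pi_k)(S_j).
\]
On the lower row $D\times\{-c\}$, the two measures therefore have the same total mass $1-p$, and $\mu$ is stochastically larger. The quantile coupling provides a Markov kernel $\mathsf N$ with $\mu\mathsf N=\nu_D\otimes\pi_k$ that fixes the upper row and moves points of the lower row only downward within that row.

Each $D_l$ meets the lower row in an initial segment. Hence $\nu_{D_l}\mathsf N$ is still carried by $D_l$, and it is calibrated by $(*)$. The required decomposition is
\[
\nu_D\otimes\pi_k=\sum_{l=0}^{m+1}(\Lambda_l-\Lambda_{l-1})\,\nu_{D_l}\mathsf N .
\]
\done

The last lemma compares the two $p$-values with a relative error. Bounds of this type for Dirichlet sums appear in Belomestny et al.\ (2023). We prove the form we need by Cram\'er's tilting argument. Put $I(u)=e^{u^2/2}\bar\Phi(u)$. On $[0,\infty)$, the function $I$ decreases, $uI(u)$ increases, and $(1+u)I(u)$ lies between two positive constants.

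\begin{lemm}\label{le-compare}
Let $x\in[-b,b]^n$, $V=\sum_i x_i^2$ and $0<t<1/2$, and suppose that $V\ge18b^2\log(1/t)$. If $\wp(T(x))\le t$, then
\[
Q_b(x)\le t\Big(1+Cb\sqrt{\log(1/t)/V}\Big).
\]
\end{lemm}

\pf{Proof} By scaling, take $b=1$. Let $\varphi(\lambda)=\sum_i\log(1+\lambda x_i)$. Since $T(x)>0$, we have $\varphi'(0)>0$. For $0<\lambda\le1/2$,
\begin{equation}\label{curv}
\frac V{(1+\lambda)^2}\le-\varphi''(\lambda)\le\frac V{(1-\lambda)^2},\qquad
\varphi(\lambda)=\lambda\varphi'(\lambda)-\int_0^\lambda s\varphi''(s)\,ds .
\end{equation}
Integrating out $E_0$ and tilting by $\exp(-\lambda\sum_i x_iE_i)$ gives
\[
Q_1(x)=e^{-\varphi(\lambda)}\E\,\omega(Y),\qquad
Y=\sum_i\frac{x_iE_i}{1+\lambda x_i},\qquad
\omega(y)=e^{\lambda y}\min(1,e^{-y})\le1 .
\]
If $\varphi'(1/2)\ge0$, then \eqref{curv} gives $\varphi(1/2)\ge V/18$, so $Q_1(x)\le e^{-V/18}\le t$.

Otherwise choose $\lambda\in(0,1/2)$ with $\varphi'(\lambda)=0$. Then $Y$ has mean zero and variance $\varsigma^2=-\varphi''(\lambda)\ge4V/9$. Put $r=\sqrt{T(x)}=\sqrt{2\varphi(\lambda)}$ and $u=\lambda\varsigma$. By \eqref{curv}, both $r$ and $u$ lie between $\lambda\sqrt V/(1+\lambda)$ and $\lambda\sqrt V/(1-\lambda)$. Thus $\lambda\le2r/\sqrt V$ and $r/u\le1+4\lambda$, so
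\[
I(u)\le(1+4\lambda)I(r)\le I(r)+C/\sqrt V .
\]
The coefficients of $Y$ are at most $2$ in absolute value, and $\omega$ has total variation $2$. By the Berry--Esseen inequality, with $Z\sim N(0,1)$,
\[
\E\,\omega(Y)\le\E\,\omega(\varsigma Z)+C/\sqrt V .
\]
In $\E\,\omega(\varsigma Z)$, the event $Z\le0$ contributes $I(u)$ and the event $Z>0$ contributes at most $1/\varsigma$. Hence
$Q_1(x)\le\bar\Phi(r)+Ce^{-r^2/2}/\sqrt V$.
To finish, note that $r\ge z_t$ and $e^{-z_t^2/2}\le Ct(1+z_t)\le Ct\sqrt{\log(1/t)}$. \done

\subsection{Proofs of the results in Section~\ref{sec-main}}

\pf{Proof of Theorem~\ref{th-exact}} We apply Theorem~\ref{th-random}, which is proved next. Fix $G\in\G_0$. If $g_G(o)<0<g_G(o')$, then $\xi(o)<0<\xi(o')$, so $g_{G'}(o)\le0\le g_{G'}(o')$ for every $G'\in\G$. Replacing $o$ by $o'$ therefore increases no $p^e_{G'}$, and the BH threshold is $g_G$-increasing. Theorem~\ref{th-random} with $w=g_G$ bounds each expectation in \eqref{ffr} by one. \done

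\pf{Proof of Theorem~\ref{th-random}} Let $a^\pm=\E w^\pm$, so that $a^+\le a^-\le b$. If $a^+=0$, then $Q_b(\mathbf w)=1$ almost surely and the claim is clear. Assume $a^+>0$. For $w(o)<0<w(o')$, let $P_{o,o'}$ be the law on $\{o,o'\}$ under which $w$ has mean zero. Direct integration gives
\[
\iint_{w(o)<0<w(o')}P_{o,o'}\,\frac{w(o')-w(o)}{a^-}\,P(do)P(do')
=P|_{\{w>0\}}+\frac{a^+}{a^-}P|_{\{w<0\}} .
\]
The remainder of $P$ is a nonnegative measure on $\{w\le0\}$. Thus $P$ is a mixture of laws $P_{o,o'}$ and of point masses at which $w\le0$.

Generate each $O_i$ by first drawing its component independently, and condition on the $n$ components. If all are point masses, then $Q_b(\mathbf w)=1$ and the conditional expectation is at most one. Otherwise let $U$ be the vector of values of $w$ at the two-point components. After sorting its coordinates, $U$ has a product law as in Lemma~\ref{le-chain}. It determines the sample, and $\tau=\tau(U)$ is nondecreasing because $\tau$ is $w$-increasing. The remaining coordinates of $\mathbf w$ are nonpositive, so $Q_b(\mathbf w)\ge Q_b(U)$.

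By Lemma~\ref{le-chain}, it suffices to bound $\int\one\{Q_b\le\tau\}\tau^{-1}d\nu$ for a calibrated $\nu$. If no support point satisfies $Q_b\le\tau$, the integral is zero. Otherwise let $x$ be the least support point that does. Then
\[
\int\frac{\one\{Q_b\le\tau\}}{\tau}\,d\nu
\le\frac{\nu\{y:y\ge x\}}{\tau(x)}\le\frac{Q_b(x)}{\tau(x)}\le1 .
\]
\done

\pf{Proof of Corollary~\ref{co-power}} Let $S=\sum_i g_G(O_i)$ and $V=\sum_i g_G(O_i)^2$. The moment condition gives $V/(n\E g_G^2)\to1$ in probability and $\max_i|g_G(O_i)|=o_P(\sqrt n)$. By H\"older's inequality, $P(G)$ is bounded away from zero. For finite $\Delta$, both $\E g_G^2$ and $\Var(g_G)$ are therefore $\sigma_G^2+o(1)$, and Lyapunov's theorem gives $S/\sqrt V\to N(\Delta,1)$ in distribution. For infinite $\Delta$, Chebyshev's inequality gives $S/\sqrt V\to\Delta$ in probability. The Berry--Esseen inequality, applied conditionally on the data and on $E_0$, yields
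\[
\big|p^e_G-\bar\Phi(S/\sqrt V)\big|\le C\big(b+\max_i|g_G(O_i)|\big)/\sqrt V=o_P(1).
\]
The result follows. \done

\pf{Proof of Theorem~\ref{th-cel}} We may assume that $\G_0$ is nonempty. First suppose that $|\xi|\le b$. In this case we need only $v\ge36b^2L$. Fix $G\in\G_0$, let $V_G=\sum_i g_G(O_i)^2$, and let $\tau$ be the CEL--BH threshold. Since $T$ is nondecreasing, $\tau$ is $g_G$-increasing, as in the proof of Theorem~\ref{th-exact}. Also $e^{-L}\le\tau<1/2$.

On the event $V_G\ge v/2$, Lemma~\ref{le-compare} shows that $p^c_G\le\tau$ implies $Q_b(\mathbf g_G)\le(1+\delta)\tau$, where $\delta=Cb\sqrt{L/v}$. Apply Theorem~\ref{th-random} to $(1+\delta)\tau$ and Chernoff's inequality to $V_G/b^2$. This gives
\begin{equation}\label{onegroup}
\E\,\frac{\one\{p^c_G\le\tau\}}\tau
\le1+\delta+e^{L}\,\PP(V_G<v/2)\le1+\delta+e^{L-v/(8b^2)} .
\end{equation}
The last term is at most $e^{-v/(12b^2)}\le Cb\sqrt{L/v}$, since $L\ge\log2$. Now use \eqref{ffr}.

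In general, put $\kappa=\E[|\xi|\one\{|\xi|>b\}]/b$. We may assume $\kappa\le1$. Adjoin to the sample space a point $o_*$ that belongs to every group and has $\xi(o_*)=-b$. Define
\[
\widetilde P=\frac{P|_{\{|\xi|\le b\}}+\kappa\delta_{o_*}}{P(|\xi|\le b)+\kappa}.
\]
The denominator lies in $[1,2]$, because $\kappa\ge P(|\xi|>b)$. Thus $\widetilde P\le P$ away from $o_*$, and the total variation distance between the two laws is at most $\kappa$. For $G\in\G_0$,
\[
\E[g_G\one\{|\xi|\le b\}]-\kappa b\le\E g_G\le0 .
\]
Under $\widetilde P$, the function $g_G$ therefore has nonpositive mean and second moment at least $v/(2n)$. So \eqref{onegroup} holds under $\widetilde P$, with $v/2$ in place of $v$, for every $G$ in the original set $\G_0$. Finally, $|\mathcal R\cap\G_0|/\max(|\mathcal R|,1)$ lies in $[0,1]$, so its expectations under $P^n$ and $\widetilde P^n$ differ by at most $n\kappa$. \done

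\pf{Proof of Corollary~\ref{co-cel}} (i) Fix a small $\eta>0$ and take $b=\eta n^{1/s}$ in Theorem~\ref{th-cel}. The last term of the bound is at most $\eta^{-s}\E[|\xi|^s\one\{|\xi|>b\}]\to0$. Also $v/n\ge\sigma^2-\E[\xi^2\one\{|\xi|>b\}]=\sigma^2-o(1)$. Hence $\limsup b^2L/v\le C'\eta^2$, with $C'$ independent of $\eta$. Let $n\to\infty$ and then $\eta\to0$.

(ii) The first claim follows from Theorem~\ref{th-cel}, because $v\ge n\sigma^2$. For the second, Chernoff's inequality shows that $V_G\ge n\sigma^2/2$ for all $G\in\G$ with probability at least $1-Ke^{-n\sigma^2/(8b^2)}\to1$. Suppose that this event holds and that CEL--BH at level $\alpha'$ flags $R'\ge1$ groups. By Lemma~\ref{le-compare}, for large $n$ each of these groups has
$p^e_G\le(1+o(1))\alpha'R'/K\le\alpha R'/K$.
The exact procedure therefore flags all of them.

(iii) Take $K$ disjoint groups of probability $1/K$, and let $M$ be Bernoulli$(1/2)$ independently of the group. Let $\theta_P=\epsilon_0=1/4$ and $n=\lceil K\log K\rceil$. All groups are null, and $4n\sigma^2\sim\log K$. Let $N$ count the groups containing no observation with $M=0$. Then $\E N=K(1-1/(2K))^n\sim\sqrt K$. The indicators in $N$ are negatively correlated, since $1-1/K\le(1-1/(2K))^2$. Hence $\Var N\le\E N$, and $N\to\infty$ in probability. The expected number of empty groups is $K(1-1/K)^n\le1$. With probability tending to one, some nonempty group thus has $M=1$ throughout. It has $T(\mathbf g_G)=\infty$ and is flagged. \done

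\pf{Proof of Theorem~\ref{th-ref}} Write $\theta=\theta_P$ and $L=\log(K/\alpha)+n_*^{1/4}$. Then $Ke^{-L}\to0$ and $L^3/n_*\to0$. In this proof $n$ is large, and implied constants depend only on $\alpha$ and $\sigma_0$.

Let $n_A$, $\bar M_A$ and $s_A^2$ be the count, mean and variance (with divisor $n_A$) of the sample in $A$. By the Chernoff and Hoeffding inequalities, there is a universal $C_0$ such that, with probability $1-O(Ke^{-L})$, every $A\in\G\cup\{H\}$ satisfies
\begin{equation}\label{good}
\Big|\frac{n_A}{nP(A)}-1\Big|+\big|\bar M_A-\E[M\mid A]\big|+\big|s_A^2-\Var(M\mid A)\big|
\le C_0\sqrt{\frac L{nP(A)}} .
\end{equation}
Put $\eta=\max(2C_0,12)\sqrt{L/n_*}$, so that $\eta L\to0$.

{\it Step 1: localizing the reference.} Let $T^\circ_G$ be the infimum in \eqref{profile} restricted to $|t-\theta|\le\eta$. Let $\tau$ be the BH threshold computed from $(\wp(T^\circ_G))$.

Assume \eqref{good}, so that $|\bar M_H-\theta|\le\eta/2$. For $t\le\theta-\eta$ we have $T(\mathbf u_t)=0$, while $T(\mathbf g_{G,t})$ is nonincreasing in $t$. These values of $t$ therefore do not lower the infimum. For $t\ge\theta+\eta$, take $\lambda=\eta/16$ and use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$ to obtain
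\[
T(\mathbf u_t)\ge T(\mathbf u_{\theta+\eta})\ge2n_H(\lambda\eta/2-4\lambda^2)=n_H\eta^2/32\ge2L .
\]
Hence $\min(T^p_G,2L)=\min(T^\circ_G,2L)$ for all $G$. Since $\wp(2L)\le\alpha/K$, both families of statistics give the same threshold and the same flags when \eqref{good} holds.

{\it Step 2: a function for which $\tau$ is increasing.} Fix $G\in\G_0$. Let $q=\min\{P(G),P(H)\}$, $N=nq\ge n_*$, $a=q/P(G)$ and $a'=q/P(H)$. Define
\[
e=a\one_G+a'\one_H,\qquad\zeta=g_{G,\theta}+u_\theta,\qquad
\phi=e\zeta,\qquad w_0=\phi\,\one\{|\zeta|>\eta\}.
\]
Then $0\le e\le1$, $|\zeta|\le2$ and $|w_0-\phi|\le\eta e$. Moreover,
\[
\E e=2q,\qquad\E\phi=q(\epsilon_G-\epsilon_0)\le0,\qquad
\E\phi^-\ge\tfrac q2\,\E[\,|M-\theta|\mid H]\ge\tfrac q2\sigma_0^2 .
\]
Set $\rho=1+(\E w_0-\E\phi)/\E w_0^-=1+O(\eta)$ and $w=w_0^+-\rho w_0^-$. Then
\[
\E w=\E\phi\le0,\qquad|w-\phi|\le O(\eta)\,e,\qquad|w|\le3 .
\]
Suppose that $w(o)>0$. Then either $o\in G$ and $M>\theta+\epsilon_0+\eta$, or $o\in H$ and $M<\theta-\eta$. Since $H$ meets no audited group, in both cases $g_{G',t}(o)\ge0$ and $u_t(o)\ge0$ for all $G'\in\G$ and $|t-\theta|\le\eta$. If $w(o)<0$, these inequalities are reversed. Thus every $T^\circ_{G'}$ is $w$-increasing, and so is $\tau$.

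Since $L\le N$, Bernstein's inequality shows that, outside an event of probability at most $2\exp(-L)$,
\begin{equation}\label{bern}
\sum_i(w-\phi)(O_i)=O(\eta\sqrt{LN}).
\end{equation}
Let $\mathcal E$ be the event that \eqref{good} holds and that \eqref{bern} holds for every null group. Then $\PP(\mathcal E)\to1$.

{\it Step 3: a flag forces a large standardized difference.} Suppose that $\mathcal E$ holds and $G$ is flagged. Then $T^p_G\ge z^2$, where $z=z_\tau\in[z_\alpha,\sqrt{2L}]$. Put
\[
D=\bar M_G-\bar M_H-\epsilon_0,\qquad s^2=s_G^2/n_G+s_H^2/n_H\asymp1/N .
\]
We have $D>0$, since otherwise $t=\bar M_H$ would give $T^p_G=0$. We claim that
\begin{equation}\label{wald}
D/s\ge z(1-O(\eta)).
\end{equation}
To prove this we may assume $D\le zs$. Define
\[
d_i=-\frac{D(M_i-\bar M_G)}{n_Gs^2}\ \text{ if }O_i\in G,\qquad
d_i=\frac{D(M_i-\bar M_H)}{n_Hs^2}\ \text{ if }O_i\in H .
\]
These numbers are $O(\eta)$, they sum to zero within each of the two groups, and $\sum_i d_i^2=D^2/s^2$. Under the weights $1+d_i$, the mean of $H$ is some number $t$ and the mean of $G$ is $t+\epsilon_0$.

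If $\sum_i d_i=0$ and $\sum_i(1+d_i)x_i=0$, the inequality $\log y\le y-1$ gives $\sum_i\log\{(1+d_i)(1+\lambda x_i)\}\le0$ for every feasible $\lambda$. Hence $T(x)\le-2\sum_i\log(1+d_i)$. Applying this in both groups at the above $t$ gives
\[
z^2\le T^p_G\le-2\sum_i\log(1+d_i)=(1+O(\eta))D^2/s^2,
\]
which proves \eqref{wald}.

{\it Step 4: comparison with $Q_3(\mathbf w)$.} We remain on the event of Step 3. Since $G$ is null and $D>0$, \eqref{good} gives $|\bar M_G-\theta-\epsilon_0|\le\eta$. It also gives $\bar M_H-\theta=O(\sqrt{L/N})$, and shows that $an_G$ and $a'n_H$ both equal $N(1+O(\eta))$. Consequently,
\begin{align*}
\sum_i\phi(O_i)&=an_GD+(an_G-a'n_H)(\bar M_H-\theta)=ND(1+O(\eta))+O(\eta\sqrt{LN}),\\
\sum_i\phi(O_i)^2&=a^2n_G\{s_G^2+O(\eta^2)\}+a'^2n_H\{s_H^2+O(\eta^2)\}=N^2s^2(1+O(\eta)).
\end{align*}
Let $S=\sum_i w(O_i)$ and $V=\sum_i w(O_i)^2$. Since $|w^2-\phi^2|\le O(\eta)e$ and $\sum_i e(O_i)=O(N)$, we have $V=N^2s^2(1+O(\eta))\asymp N$. By \eqref{bern} and \eqref{wald}, $S/\sqrt V\ge z-O(\eta\sqrt L)$. Taking $\lambda=z/\sqrt V=O(\eta)$ in the definition of $T$ gives
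\[
T(\mathbf w)\ge2\lambda S-\lambda^2V(1+O(\eta))\ge z^2-O(\eta L).
\]
For $0<z'\le z$, the monotonicity of $uI(u)$ gives $\bar\Phi(z')/\bar\Phi(z)\le(z/z')\exp\{(z^2-z'^2)/2\}$. Since $z\ge z_\alpha>0$, it follows that $\wp(T(\mathbf w))\le(1+O(\eta L))\tau<1/2$. As $V/L\to\infty$, Lemma~\ref{le-compare} with $b=3$ yields
\[
Q_3(\mathbf w)\le(1+\delta)\tau ,
\]
where $\delta=O(\eta L)$ is deterministic and the same for all $G\in\G_0$.

By Step 2, Theorem~\ref{th-random} applies to $w$ and $(1+\delta)\tau$. Hence
$\E[\one_{\mathcal E}\one\{G\text{ is flagged}\}/\tau]\le1+\delta$.
Summing over $\G_0$ as in \eqref{ffr} gives $\FFR\le\pi_0\alpha(1+\delta)+\PP(\mathcal E^c)$. \done

\pf{Proof of Corollary~\ref{co-screen}} The two finite-sample statements follow from Theorem~\ref{th-exact}, and the limits follow from Corollary~\ref{co-power}. Let $z=z_{\alpha_*}$. Since $\E\chi(Z)=\PP(Z>z)$,
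\[
\Phi(\Delta-z)-\E\chi(Z+\Delta)
=e^{-\Delta^2/2}\,\E\big[(\one\{Z>z\}-\chi(Z))(e^{\Delta Z}-e^{\Delta z})\big].
\]
For $\Delta>0$ the integrand is nonnegative. It is positive on $\{Z<\min(z,z_{\alpha_2})\}$, where $\chi=\alpha_1>0$. \done

\end{document}
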